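# An Almost Linear-Time Decomposition Algorithm that Solves Regular Switched Optimal Control Problems Exactly for Most Boundary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition algorithms for Mixed-Integer Optimal Control Problems (MIOCPs) round a relaxed solution and thereby give up global optimality for speed. We identify a class of problems for which, on fine grids, this sacrifice is usually unnecessary. It consists of smooth nonlinear switched systems on $N$ equidistant intervals, without continuous inputs, state constraints, or dwell time constraints. The relaxed solution is assumed to have a regular bang-singular structure, global quadratic growth, and singular controls that depend nondegenerately on the boundary data, i.e., on the initial state and a linear terminal cost. Given this solution, our algorithm alternates sum-up rounding with a linear-quadratic correction and then enumerates a few near-ties. It uses $N^{1+o(1)}$ real arithmetic operations and returns a global minimizer of the discretized nonlinear problem for all boundary data outside a set whose measure tends to zero as $N\to\infty$. On the same instances, if there is a singular arc, branch-and-bound with the continuous relaxation needs exponentially many nodes.

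*Key words:* Mixed-integer optimal control; switched nonlinear systems; global optimization; singular arcs

## 1 Introduction

### 1.1 Background and motivation

Discretizing an MIOCP on $N$ intervals of length $h$ gives a Mixed-Integer Non-Linear Program (MINLP) with exponentially many feasible points. The decomposition approach of Sager (2009) avoids searching them. It solves a relaxation, rounds the result, and evaluates the rounded control.

Bürger et al. (2023) describe the rounding step as the minimization of a distance to the relaxed solution. The Combinatorial Integral Approximation (CIA) distance is cheap but ignores the dynamics. The ideal distance is the loss in the true objective, but minimizing it is the MINLP itself. Their Gauss-Newton Mixed-Integer Quadratic Program (MIQP) lies in between. It found the global optimum in their small example, but took 330 s instead of 0.02 s in their application. We ask whether the ideal answer can be obtained at nearly the cost of the cheap one.

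### 1.2 Relevant literature

Sum-up rounding and CIA have objective error $O(h)$ (Sager et al., 2011, 2012; Kirches et al., 2020). Shortest path methods solve certain rounding problems exactly (Bestehorn et al., 2021), but these problems are surrogates for the MINLP. Bürger et al. (2023) bound the loss of the MIQP by squared distances to the relaxed solution and conjecture quadratic convergence in $h$. Nurkanović (2026) extends their bound to cheaper MIQPs. Ghezzi et al. (2024) obtain global minimizers of convex MINLPs from a sequence of mixed-integer master problems. None of these works gives a polynomial-time method for the exact MINLP solution.

For integer linear programs, the idea of enumerating only nearly undecided variables goes back to Balas and Zemel (1980). Exact polynomial-time results hold for random programs with few constraints (Dyer and Frieze, 1989; Beier and Vöcking, 2004; Dey et al., 2021). These results, the closest in spirit to ours, require independent random coefficients for every variable.

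We use the transformation of Goh (1966) and a global form of the growth condition studied by Aronna et al. (2012). Equidistribution of rounding residuals is a known tool in sigma-delta modulation (Güntürk, 2004). Our use of a measure-preserving flow to get Lipschitz bounds outside a small set is inspired by Crippa and De Lellis (2008). The branch-and-bound estimate uses a midpoint argument, cf. Dey and Shah (2021).

### 1.3 Contribution

We give a new second stage for the decomposition algorithm. For switched systems without further inputs or constraints, and under the regularity conditions of Assumption 1, it finds the exact MINLP optimum in $N^{1+o(1)}$ operations for most boundary data (Theorem 1, Corollary 1). The exponent is independent of the state dimension, and the MINLP need not be convex. Without the final enumeration, $O(N\log N)$ operations give an error $O(h^4\log^{3/2}N)$, again for most data. If there is a singular arc, branch-and-bound with the continuous relaxation needs exponentially many nodes on the same instances, regardless of the warm start (Theorem 2).

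The vector fields are not perturbed, and only $2n$ real numbers vary, where $n$ is the state dimension. The $N$ rounding decisions are therefore strongly dependent. We handle this by showing that their interaction is described by a measure-preserving recursion.

### 1.4 Outline

Section 2 introduces the problem class. Section 3 states the algorithm and the results. Section 4 describes the integer minimizers, and Section 5 shows that near-ties rarely cluster. Section 6 proves the theorems. Section 7 gives an example, and Section 8 concludes.

## 2 Mixed-integer optimal control problems

### 2.1 Problem formulation

Let $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$ and $V:\mathbb R^n\to\mathbb R$ be smooth, and let $\Delta\subset\mathbb R^M$ be the unit simplex. The *boundary data* $p=(x_0,q)$ range over a closed cube $P\subset\mathbb R^{2n}$. For a measurable *relaxed control* $\alpha:[0,1]\to\Delta$, put

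$$\dot x=\sum_i\alpha_if_i(x),\quad x(0)=x_0,\qquad J(\alpha;p)=V(x(1))+q\cdot x(1).\tag{1}$$

We assume that all these trajectories stay in one compact set. Running costs, time, and constant parameters can be included as states.

Let $h=1/N$ and $t_k=kh$, and call $[t_k,t_{k+1})$ *cell* $k$. A *grid control* $y\in\Delta^N$ is constant on cells. It is *integer* if it uses a single mode on each cell. Let $J_N(y;p)$ be the objective computed with one step per cell of the exact flow, or of an explicit Runge-Kutta method of order at least three. Thus $J_N=J+O(h^3)$. The MINLP is

$$J_N^\circ(p)=\min\{J_N(y;p): y\text{ integer}\}.\tag{2}$$

Throughout, $N$ is sufficiently large. Constants $C,c>0$ and those in $O(\cdot)$ do not depend on $N$, on $p$, or on the parameters $\ell,L$ introduced below.

### 2.2 Notation and assumptions

Write $z=(x,\lambda)$, $H_i(z)=\lambda\cdot f_i(x)$, and $X_i=\mathbb J\nabla H_i$ with $\mathbb J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Let $H=(H_i)_i$, and let $X$ be the matrix with columns $X_i$. The *lift* of a control $\alpha$ is the solution of

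$$\dot z=X(z)\alpha,\qquad x(0)=x_0,\qquad\lambda(1)=\nabla V(x(1))+q.$$

The adjoint formula reads

$$DJ(\alpha)\,\delta\alpha=\int_0^1H(z)\cdot\delta\alpha\,dt.\tag{3}$$

When two modes are singled out, we label them $0$ and $1$ and set

$$\sigma=H_1-H_0,\quad Y=X_1-X_0,\quad S=\nabla\sigma\cdot X_0,\quad R=-\nabla S\cdot Y.$$

Where $R\ne0$, let $\nu=\nabla S\cdot X_0/R$. If only these two modes are used, then

$$\dot\sigma=S,\qquad\dot S=\nabla S\cdot X_0-\alpha_1R=R(\nu-\alpha_1).\tag{4}$$

Exchanging the labels changes the sign of $S$ and preserves $R$.

**Assumption 1.** For each $p\in P$ there is a relaxed control $\alpha^*$, with lift $z^*$, such that the following holds.

1. Finitely many *junctions*, depending smoothly on $p$, divide $[0,1]$ into closed arcs of positive length, on which $z^*$ is smooth in $(t,p)$. Each arc is *bang* (one mode is used) or *singular* (two modes are used, $R>0$, and $\alpha^*_1=\nu^*:=\nu(z^*)\in(0,1)$). Types and modes do not depend on $p$. Each singular arc lies between two bang arcs.
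2. The minimizers of $i\mapsto H_i(z^*(t))$ are exactly the modes of the arcs containing $t$, and there are at most two. At a junction of two bang arcs, $S\neq0$.
3. For every relaxed control $\alpha$, with $\omega(t)=\int_0^t(\alpha-\alpha^*)$,
$$J(\alpha;p)-J(\alpha^*;p)\ge c\big(\|\omega\|_{L^2}^2+|\omega(1)|^2\big).\tag{5}$$
4. On singular arcs, $\nabla_p\nu^*(t;p)\ne0$.

The inequality $R>0$ is the strengthened generalized Legendre-Clebsch condition. Note that $\sigma=S=0$ along singular arcs.

## 3 Decomposition algorithm

### 3.1 Preliminaries

**Frames.** Fix a large constant $K$. The *window* of a singular arc $[\tau,\tau']$ is the largest interval with grid endpoints in $[\tau+Kh,\tau'-Kh]$. Interior grid points of windows are called *sites*.

Consider a grid point $t_k$ in a window starting at $t^-$. Let $W_k$ be the number of cells in $[t^-,t_k]$ on which an integer control uses mode $1$, and let

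$$A_k=h^{-1}\int_{t^-}^{t_k}\nu^*\,dt.$$

A *frame* specifies the windows, the control $y$ outside them, and $W_k$ at their right endpoints. Let $\mathcal F(p)$ be the list of frames such that

- outside the windows, $y=\alpha^*$ except within distance $(K+1)h$ of the junctions, and
- $|W_k-A_k|\le2K$ at the right endpoints.

The size of $\mathcal F(p)$ is bounded independently of $N$. A frame and an integer vector $W$ on the sites encode a control if all increments of $W$ in the windows are $0$ or $1$.

**Linear model.** Along $z^*$, let $\mathcal A=\sum_i\alpha_i^*DX_i$. On singular arcs let

$$\beta=DX_0\,Y-DY\,X_0=-\mathbb J\nabla S,\qquad\gamma=\nabla S/R,$$

and on bang arcs let $\beta=\gamma=0$. Define

$$\dot\Psi=(\mathcal A+\beta\gamma^\top)\Psi,\quad\Psi(0)=I,\qquad a=\Psi^\top\gamma,\qquad b=\Psi^{-1}\beta.$$

On a singular arc we have $\gamma\cdot\beta=0$, $\gamma\cdot Y=-1$, and $\frac d{dt}Y(z^*)=\mathcal AY-\beta$. Hence $\xi=-\Psi^{-1}Y(z^*)$ is constant on the arc, and

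$$a(t)\cdot b(t)=0,\qquad a(t)\cdot\xi=1.\tag{6}$$

For $\zeta=(\zeta_x,\zeta_\lambda)$, put $B_0\zeta=(\zeta_x,0)$ and $B_1\zeta=(0,\zeta_\lambda-\nabla^2V(x^*(1))\zeta_x)$. The matrix $B=B_0+B_1\Psi(1)$ is invertible by Lemma 2 below. Let $\Pi=B^{-1}B_1\Psi(1)$. A frame determines the bounded function

$$m(t)=\frac1h\int_{[0,t]\setminus\text{windows}}\Psi^{-1}X(z^*)(y-\alpha^*)\;+\sum_{\text{right endpoints }t_k\le t}(W_k-A_k)\,\big(\Psi^{-1}Y(z^*)\big)(t_k).$$

A subscript $k$ denotes evaluation at $t_k$. For a vector $e$ on the sites and $r\in[-1,1]^{2n}$, define

$$(G^0e)_k=a_k\cdot h\sum_{l<k}b_le_l,\qquad Ee=\Pi\,h\sum_lb_le_l,\qquad(Ge)_k=(G^0e)_k-a_k\cdot Ee,$$

$$\bar u=B^{-1}r-\Pi m(1),\qquad\Theta_{p,r}(e)_k=A_k+a_k\cdot(\bar u+m_k)+(Ge)_k.\tag{7}$$

The affine map $\Theta_{p,r}$ describes how the linear-quadratic model at $z^*$ adjusts the accumulated control in response to rounding residuals $e$ and to a change $hr$ of the data. One prefix sum evaluates it. The case $r\ne0$ occurs only in the analysis.

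Finally, write $[\theta]=\lfloor\theta+\frac12\rfloor$ and $\psi(\theta)=[\theta]-\theta$, componentwise. Points of $\frac12+\mathbb Z$ are called *ties*.

### 3.2 Description of the algorithm

The algorithm has an integer parameter $\ell\ge0$, the *search width*.

**S1:** Obtain the relaxed solution and compute the coefficients in (7).

**S2:** For each frame in $\mathcal F(p)$, start from $e=0$ and repeat $\lceil\log_2N\rceil+1$ times:
$$\theta\leftarrow\Theta_{p,0}(e),\qquad e\leftarrow\psi(\theta).$$
Mark the $\ell$ sites at which $\theta$ is closest to a tie. Form all vectors $W$ with $W_k\in\{\lfloor\theta_k\rfloor,\lfloor\theta_k\rfloor+1\}$ at marked sites and $W_k=[\theta_k]$ elsewhere.

**S3:** Evaluate $J_N$ for all candidates that encode a control and return the best. If there is none, return any integer control.

Rounding the accumulated control $\theta$ to $[\theta]$ is sum-up rounding.

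We count real arithmetic operations, floors, and evaluations of the model functions, their derivatives, and the relaxed solution. The relaxed solution does not depend on $N$ and is regarded as input. The proof tolerates errors $O(h)$ in $\Theta_{p,0}$, so standard integration computes the coefficients in $O(N)$ operations. The total cost is therefore

$$O(N\log N+2^\ell N).\tag{8}$$

### 3.3 Properties of the obtained solution

**Theorem 1.** Let Assumption 1 hold, and fix $K$ sufficiently large. There are $C$ and $N_0$ such that for all $N\ge N_0$ and all integers $1\le\ell\le\sqrt N$ there is a set $\mathcal E\subset P$ of Lebesgue measure

$$|\mathcal E|\le C\big(\sqrt{\log N}/\ell\big)^{1/4}\tag{9}$$

for which the following holds whenever $p\in P\setminus\mathcal E$.

(a) With search width $\ell$, the algorithm returns a global minimizer of (2).

(b) With search width $0$, it returns an integer control $y$ with $J_N(y;p)\le J_N^\circ(p)+C\ell^2h^4$.

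Taking $\ell=\lceil(\log N)^{3/4}\rceil$ in (8) and (9) gives the following.

**Corollary 1.** In the setting of Theorem 1, let $p$ be random with a fixed density on $P$. With probability tending to one, the algorithm solves (2) exactly in $N^{1+o(1)}$ operations, and to accuracy $O(h^4\log^{3/2}N)$ in $O(N\log N)$ operations.

**Theorem 2.** In the setting of Theorem 1, suppose that there is a singular arc. Then $\mathcal E$ can be chosen so that the following also holds for $p\in P\setminus\mathcal E$. If a family of convex subsets of $\Delta^N$ covers all integer controls, and $J_N\ge J_N^\circ$ on each member, then the family has at least $e^{cN}$ members.

The leaves of a completed branch-and-bound tree form such a family if the nodes are convex and are bounded by their continuous relaxations. Theorem 2 thus applies to every such branching rule, even if the optimum is supplied as a warm start.

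## 4 Structure of integer minimizers

### 4.1 Exchange of adjacent cells

**Lemma 1.** Let a grid control $y$ with lift $z$ use mode $1$ on cell $k-1$ and mode $0$ on cell $k$. For $\vartheta\in[0,1]$, let $y^\vartheta$ instead mix the two modes on these cells, giving mode $1$ the weights $1-\vartheta$ and $\vartheta$. Then the lift of $y^\vartheta$ is $z+O(h^2)$ outside $(t_{k-1},t_{k+1})$, and

$$J_N(y^\vartheta)-J_N(y)=\vartheta h^2S+\Big(\frac\vartheta6+\frac{\vartheta^2}3\Big)h^3R+O(h^4),\tag{10}$$

with $S$ and $R$ evaluated at $z(t_k)$.

*Proof.* The terms of order $h$ from the two cells cancel, in both the state and the adjoint equation. This gives the first claim, and also $z^\vartheta(t_k)=z(t_k)-\vartheta hY+O(h^2)$ for the new lift. By (3), (4), and Taylor expansion on both sides of $t_k$,

$$\begin{aligned}\frac{d}{d\vartheta}J(y^\vartheta)&=\Big(\int_{t_k}^{t_{k+1}}-\int_{t_{k-1}}^{t_k}\Big)\sigma(z^\vartheta)\,dt\\&=h^2(S+\vartheta hR)+\tfrac16h^3(1-2\vartheta)R+O(h^4).\end{aligned}$$

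Integration gives (10) for $J$.

The state displacement at $t_{k+1}$ is $O(h^2)$, and the Runge-Kutta method reproduces it up to $O(h^4)$. The exact and discrete costs of the remaining cells have bounded Hessians in that state, and their gradients differ by $O(h^3)$. Hence (10) also holds for $J_N$. □

Where $R>0$ along a lift, define the *residual*

$$e(t)=-\frac{S(z(t))}{hR(z(t))}.$$

By (10), exchanging the cells adjacent to $t_k$ changes $J_N$ by

$$h^3R\big(\tfrac12\mp e_k\big)+O(h^4),\tag{11}$$

with the upper sign at a switch $1\to0$ and the lower sign at a switch $0\to1$.

### 4.2 Proximity to the relaxed solution

Let $z$ be the lift of $\alpha$ for data $\tilde p$, and let $z^*$ and $\omega$ refer to $p$. Subtract the two differential equations and integrate $X(z^*)\dot\omega$ by parts. Gronwall's inequality, applied forward for $x$ and backward for $\lambda$, gives

$$|z(t)-z^*(t)|\le C\big(|\omega(t)|+|\omega(1)|+\|\omega\|_{L^1}+|\tilde p-p|\big).\tag{12}$$

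**Proposition 1.** For large $K$, every minimizer $y^\circ$ of (2) satisfies $\|\omega\|_\infty=O(h)$ and has its frame in $\mathcal F(p)$. On each window it uses only the two modes of the arc, and its residual satisfies

$$|e^\circ|\le\tfrac12+Ch.\tag{13}$$

*Proof.* Call the singular arcs and the bang-bang junctions *critical intervals*.

*Step 1: an a priori bound.* Move the junctions to the grid and apply sum-up rounding on the singular arcs. This gives an integer control with $\omega=O(h)$. It differs from $\alpha^*$ only within distance $h$ of the critical intervals, and only in their two modes.

On the segment from $\alpha^*$ to this control, all lifts are $z^*+O(h)$ by (12). The derivative (3) along the segment is a sum of integrals $\int\sigma\dot\omega_1$ with $\sigma=O(h)$. At a bang-bang junction the domain has length $O(h)$. On a singular arc we integrate by parts and use $\dot\sigma=S=O(h)$. Thus the rounded control costs $J(\alpha^*)+O(h^2)$.

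From now on, $\omega$ and $z$ belong to $y^\circ$. By (5),

$$\|\omega\|_{L^2}+|\omega(1)|=O(h).\tag{14}$$

Since $\omega$ is uniformly Lipschitz, $\omega\to0$ and $z\to z^*$ uniformly.

*Step 2: localization.* Replacing mode $i$ by mode $j$ on one cell changes $J_N$ by $h(H_j-H_i)(z)+O(h^2)$. So $y^\circ$ minimizes $H_i(z^*)$ up to $o(1)$.

Fix a small $\rho>0$. Outside the $\rho$-neighborhoods of the critical intervals, $y^\circ=\alpha^*$. There $\omega$ is locally constant, hence $O(h)$ by (14). On the $2\rho$-neighborhood $I$ of a critical interval, only its two modes occur.

At a bang-bang junction, $|S(z)|\ge c$ on $I$, so (10) excludes one switching direction. Hence $y^\circ$ switches exactly once in $I$. Since $\omega=O(h)$ at both ends of $I$, the switch is within $O(h)$ of the junction.

*Step 3: the residual on a singular arc $[\tau,\tau']$.* On $I$ we have $R(z)\ge c$ and $c\le\nu(z)\le1-c$. Since $\omega\to0$, there are at least two switches inside the arc. Let $t'$ and $t''$ be the first and last switch in $I$.

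By (4), $S$ decreases in mode $1$ and increases in mode $0$, at a rate bounded away from zero. By (11) and optimality, $S\ge-hR/2-Ch^2$ at its local minima and $S\le hR/2+Ch^2$ at its local maxima. Consecutive switches are therefore $O(h)$ apart, and (13) holds on $[t',t'']$.

*Step 4: the first and last switch.* By (12) and (14), $z-z^*$ is $O(h)$ in $L^1$ and at the left end of $I$. Integrating from there gives $z-z^*=Y(z^*)\omega_1+O(h)$ on $I$. Thus

$$S(z)=S(z^*)-(R(z^*)+o(1))\,\omega_1+O(h).\tag{15}$$

In particular, $\omega_1=O(h)$ on $[t',t'']\cap[\tau,\tau']$.

Label the modes so that the preceding bang arc uses mode $0$. Before $\tau$, the function $\omega_1$ is nondecreasing on $I$, so $\omega_1\ge-Ch$. Also $S(z^*(t))\le-c(\tau-t)$ there.

- If $t'<\tau$, then (15) and $S(z(t'))=O(h)$ give $\tau-t'=O(h)$.
- If $t'\ge\tau$, then $O(h)=\omega_1(t')=O(h)-\int_\tau^{t'}\nu^*$ gives $t'-\tau=O(h)$.

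Reversing time gives $|t''-\tau'|=O(h)$, and all claims follow. □

If there is no singular arc, the frames are the controls, and Proposition 1 proves Theorem 1. We assume from now on that there is one.

We record a consequence. On a window, (4) gives

$$e^\circ_{k+1}-e^\circ_k=W^\circ_{k+1}-W^\circ_k-\nu_k^*+O(h).$$

Together with (13), this yields a constant $c_0>0$ with the following property.

**(N)** A site with $e^\circ_k\ge\frac12-c_0$ is a switch $1\to0$, and a site with $e^\circ_k\le-\frac12+c_0$ is a switch $0\to1$. No two sites of these kinds are adjacent.

### 4.3 A fixed-point equation

**Lemma 2.** The matrix $B$ is invertible, and $B^{-1}$ is bounded on $P$.

*Proof.* For $w\in L^2$ supported on the singular arcs, let $\zeta[w]$ solve

$$\dot\zeta=\mathcal A\zeta+\beta w,\qquad B_0\zeta(0)+B_1\zeta(1)=0.$$

This problem is uniquely solved forward in $\zeta_x$ and then backward in $\zeta_\lambda$.

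Suppose first that $w$ is smooth and supported in the interiors of the arcs. Shift the weight $\epsilon\dot w$ from mode $0$ to mode $1$ in $\alpha^*$. The derivative of the lift at $\epsilon=0$ is $\zeta[w]+Yw$. By (3) and (4), $dJ/d\epsilon=-\int Sw$. Hence (5) gives

$$\frac{d^2J}{d\epsilon^2}\Big|_{\epsilon=0}=\int R\,\big(w-\gamma\cdot\zeta[w]\big)\,w\ge c\|w\|_{L^2}^2.$$

By density, the inequality holds for all $w\in L^2$ supported on the arcs.

If $Bu=0$, put $w=\gamma\cdot\Psi u$. Then $\Psi u=\zeta[w]$, so the inequality forces $w=0$ and thus $u=0$. The bound on $B^{-1}$ follows by compactness. □

For large $K$, a frame in $\mathcal F(\tilde p)$ with $|\tilde p-p|_\infty\le h$ has its windows inside the singular arcs of $p$. Thus $\Theta_{p,r}$ is defined for it. Let $\mathcal F^+(p)$ be the union of these lists over all such $\tilde p\in P$. Its size is also bounded.

**Proposition 2.** Let $p$ and $\tilde p=p+hr$ lie in $P$, with $|r|_\infty\le1$. Let $y^\circ$ minimize (2) for $\tilde p$. Then, for its frame in $\mathcal F(\tilde p)$,

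$$W^\circ=\Theta_{p,r}(e^\circ)+e^\circ+O(h),\tag{16}$$

$$\Theta_{\tilde p,0}(e)=\Theta_{p,r}(e)+O(h)\qquad\text{whenever }\|e\|_\infty\le1.\tag{17}$$

*Proof.* Use $p$ as the reference. Proposition 1 and (12) show that $\omega$ and $\delta z=z-z^*$ are $O(h)$. Therefore

$$\dot{\delta z}=\mathcal A\,\delta z+X(z^*)\dot\omega+\sum_i\dot\omega_iDX_i(z^*)\,\delta z+O(h^2).\tag{18}$$

On a window, let $w(t)=(\omega_1(t)-\omega_1(t^-))/h$, so that $w_k=W_k^\circ-A_k$. Elsewhere let $w=0$.

We claim that the sum in (18) has a primitive of size $O(h^2)$. Outside the windows, it is $O(h)$ and is supported on a set of length $O(h)$. On a window, $\delta z=h(Yw+\hat\zeta)$, where $\hat\zeta$ and its derivative are bounded. There the sum equals $h^2\dot w\,DY(Yw+\hat\zeta)$, and integration by parts proves the claim.

Consequently $\delta z=h(\zeta+Yw)+O(h^2)$, where $h(\zeta+Yw)$ solves the linear boundary value problem obtained by dropping the last two terms of (18). In terms of $\zeta$, that problem reads

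$$d\zeta=(\mathcal A\zeta+\beta w)\,dt+\Psi\,dm,\qquad B_0\zeta(0)+B_1\zeta(1)=r.$$

Expanding $S$ gives $e^\circ=w-\gamma\cdot\zeta+O(h)$ on the windows. The windows cover the singular arcs up to length $O(h)$. Hence $s=\Psi^{-1}\zeta$ satisfies

$$s(t)=s(0)+m(t)+\int_{[0,t]\cap\text{windows}}b\,e^\circ+O(h).$$

On each cell of a window, $e^\circ$ is bounded and affine up to $O(h)$. By the trapezoidal rule, the integral equals $h\sum_{t_l<t}b_le^\circ_l+O(h)$. The boundary condition now gives $s(0)=\bar u-Ee^\circ+O(h)$. Substituting into $W_k^\circ-A_k=e^\circ_k+a_k\cdot s_k+O(h)$ proves (16).

Equation (16) also holds with reference $\tilde p$ and $r=0$. So the two affine maps in (17) agree up to $O(h)$ at $e^\circ$. Their linear parts differ by $O(h)$ in the maximum norm, because $a$, $b$, and $\Pi$ depend smoothly on $p$. This proves (17). □

## 5 Distribution of near-ties

By (13) and (16), minimizers correspond to approximate fixed points of the discontinuous map $\Theta\circ\psi$. This section provides the equidistribution needed to control that map.

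### 5.1 Even vectors

For vectors on the sites, let $\|d\|_1=h\sum_k|d_k|$, let $\operatorname{Var}d$ be the total variation along the ordered sites, and let

$$\|d\|_*=\max_I\Big|h\sum_{k\in I}d_k\Big|,$$

where $I$ ranges over sets of consecutive sites. Call $\theta$ *$(\eta,L)$-even* if

$$\|\psi(\theta+\delta)-\psi(\theta)\|_*\le\eta\max(|\delta|,Lh)\qquad\text{for all }\delta\in\mathbb R.\tag{19}$$

In words, a constant shift $\delta$ changes roughly a fraction $|\delta|$ of the rounded values.

Given $p$, a frame, and $u\in\mathbb R^{2n}$, define the *orbit* $\theta(u)$ recursively by

$$\theta_k=A_k+a_k\cdot s_k,\qquad s_k=u+m_k+h\sum_{l<k}b_l\psi(\theta_l).\tag{20}$$

**Proposition 3.** Fix $\eta\in(0,1]$ and a ball $U\subset\mathbb R^{2n}$. For $1\le L\le\sqrt N$,

$$\int_P\sum_{\mathcal F^+(p)}\big|\{u\in U:\theta(u)\text{ is not }(\eta,L)\text{-even}\}\big|\,dp\le C\big(\sqrt{\log N}/L\big)^{1/4}.$$

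We first make a reduction. Split $P$ into finitely many small cubes, which we treat separately and again call $P$. On each singular arc, continue $z^*$ and $\Psi$ by their differential equations to a fixed interval that contains the arc for all $p\in P$. The identity $a\cdot b=0$ persists. By item 4 of Assumption 1, we can arrange that on every sufficiently short subinterval some coordinate $p^1$ satisfies $|\partial\nu^*/\partial p^1|\ge c$ for all $p\in P$.

### 5.2 An estimate on short blocks

Let $0<\varepsilon\le1$, and set

$$\kappa=\Big(\frac{\sqrt{\log N}}{N\varepsilon}\Big)^{1/2},\qquad Q=\Big\lceil\frac{\kappa N}{\sqrt{\log N}}\Big\rceil,\qquad\chi=Qh.$$

We assume that $\kappa$ is below a small constant. Then

$$h\le\chi\le\frac{2\kappa}{\sqrt{\log N}}\le\kappa,\qquad Q\varepsilon\ge\frac1\kappa,\qquad\frac{\log Q}Q\le N^{-1/3}.\tag{21}$$

Consider a *block* of $Q$ consecutive grid points in one of the fixed intervals. Since $a_k\cdot b_k=0$, recursion (20) takes the following form inside a window:

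$$\begin{aligned}s_{k+1}&=s_k+hb_k\psi(\theta_k),\\\theta_{k+1}&=\theta_k+h^{-1}\int_{t_k}^{t_{k+1}}\nu^*\,dt+(a_{k+1}-a_k)\cdot s_{k+1}.\end{aligned}\tag{22}$$

For every $p\in P$, this is a composition of two shears of $\mathbb T\times\mathbb R^{2n}$, where $\mathbb T=\mathbb R/\mathbb Z$. It is therefore invertible and preserves Lebesgue measure. For an interval $\Gamma\subset\mathbb T$, let $Z(\Gamma)$ count the indices in the block with $\theta_k\in\Gamma$.

**Lemma 3.** Let $(p,\theta,s)$ at the start of the block be uniformly distributed on $P\times\mathbb T\times U'$, where $U'$ is a fixed ball. If $|\Gamma|\le\varepsilon$, then

$$\mathbb E\big|Z(\Gamma)-Q|\Gamma|\big|\le CQ\varepsilon\big(\sqrt\kappa+N^{-1/6}\big).$$

*Proof.* Within the block, $s$ moves by $O(\chi)$. By measure preservation, $(p,\theta_k,s_k)$ is uniform on a set lying between $P\times\mathbb T\times U^-$ and $P\times\mathbb T\times U^+$, where the radii of the balls $U^\pm$ differ from that of $U'$ by $O(\chi)$. In particular,

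$$\mathbb P(\theta_k\in\Gamma)=(1+O(\kappa))|\Gamma|.\tag{23}$$

Let $\Gamma_\rho$ be the set of points within distance $\rho$ of the tie in $\mathbb T$. Put $\rho_i=2^i\varepsilon$ and define the increasing events

$$T_i=\{Z(\Gamma_{\rho_j})\le\kappa\rho_j/(h\chi)\text{ for all }j\ge i\},\qquad i\ge0.$$

The event $T_i$ is certain once $\rho_i\ge1$.

*Step 1: pairs.* We show that for $k\ne l$ and every interval $\Gamma'\subset\mathbb T$,

$$\mathbb P(\theta_k\in\Gamma,\ \theta_l\in\Gamma',\ T_i)\le\Big(1+C\kappa+\frac C{|l-k|}\Big)|\Gamma|\big(|\Gamma'|+C\kappa\rho_i\big).\tag{24}$$

At the cost of a factor $1+C\kappa$, take $(p,\theta_k,s_k)$ uniform on $P\times\mathbb T\times U^+$. Fix $\theta_k$, $s_k$, and all coordinates of $p$ except $p^1$. The whole block is then a function of $p^1$. Lifting the phases to $\mathbb R$, we have

$$\theta_j=\theta_k+D_j+a_j\cdot(s_j-s_k),\qquad D_j=h^{-1}\int_{t_k}^{t_j}\nu^*\,dt+(a_j-a_k)\cdot s_k.\tag{25}$$

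The derivatives with respect to $p^1$ satisfy $c|j-k|\le|D_j'|\le C|j-k|$ and $|D_j''|\le C|j-k|$.

The remainder $a_j\cdot(s_j-s_k)$ is a sum of $|j-k|$ terms $\pm h\,a_j\cdot b_{j'}\,\psi(\theta_{j'})$, with $j'$ between $k$ and $j$. Since $a\cdot b=0$, we have $|a_j\cdot b_{j'}|\le C\chi$.

Compare two values $p^1$ and $\hat p^1$, the first of which lies in $T_i$. Let $\delta$ be the maximum of $|\theta_j-\hat\theta_j|$ over $j$ from $k$ to $l$. Then $|\psi(\theta_j)-\psi(\hat\theta_j)|\le\delta+\mathbf 1_{\Gamma_\delta}(\theta_j)$. Each remainder therefore changes by at most

$$Ch\chi\big(Q\delta+Z(\Gamma_\delta)\big)+Ch|l-k||p^1-\hat p^1|\le C\kappa\big(\delta+\rho_i+|D_l-\hat D_l|\big).$$

Inserting this into (25) first gives $\delta\le C|D_l-\hat D_l|+C\kappa\rho_i$, and then

$$|\theta_l-\hat\theta_l|\ge(1-C\kappa)|D_l-\hat D_l|-C\kappa\rho_i.$$

Fix an integer translate of a lift of $\Gamma'$, and consider the values $p^1$ in $T_i$ for which $\theta_l$ lies in this translate. Their values $D_l$ lie in an interval of length $(1+C\kappa)(|\Gamma'|+C\kappa\rho_i)$. By (25), this interval is within distance $O(1)$ of the translate shifted by $-\theta_k$.

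The probability density of $D_l$ has total variation $O(1/|l-k|)$ on $\mathbb R$. The sum of its suprema over these intervals is thus at most $1+C/|l-k|$. Integrating over the fixed variables proves (24).

*Step 2: removing the event.* On $T_{i+1}\setminus T_i$ we have $Z(\Gamma_{\rho_i})>\kappa\rho_i/(h\chi)$. Markov's inequality, (23), and (24) for $T_{i+1}$ give

$$\mathbb P(\theta_k\in\Gamma,\ T_{i+1}\setminus T_i)\le\frac{h\chi}{\kappa\rho_i}\,C|\Gamma|(1+Q\rho_i)\le\frac{C\chi^2}\kappa|\Gamma|\le\frac{C\kappa|\Gamma|}{\log N}.$$

Only $O(\log N)$ values of $i$ contribute. Writing $Z=Z(\Gamma)$, we obtain

$$\mathbb E[Z\mathbf 1_{T_0^c}]\le C\kappa Q\varepsilon.\tag{26}$$

*Step 3: variance.* By (23) and (26), $\mathbb E[Z\mathbf 1_{T_0}]\ge Q|\Gamma|-C\kappa Q\varepsilon$. Summing (24) for $i=0$ and using (21), also for the diagonal terms, gives

$$\mathbb E[Z^2\mathbf 1_{T_0}]\le Q^2|\Gamma|^2+C(Q\varepsilon)^2(\kappa+N^{-1/3}).$$

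Hence $\mathbb E(Z\mathbf 1_{T_0}-Q|\Gamma|)^2\le C(Q\varepsilon)^2(\kappa+N^{-1/3})$. The Cauchy-Schwarz inequality and (26) finish the proof. □

### 5.3 Proof of Proposition 3

We may assume that $L/\sqrt{\log N}$ exceeds a large constant, since the claim is trivial otherwise. Fix a scale $\varepsilon=2^iLh\le1$ with $i\ge0$, and a shift $|\delta|\le\varepsilon$. There is an interval $\Gamma\subset\mathbb T$ of length $|\delta|$ with

$$\psi(\theta_k+\delta)-\psi(\theta_k)=\operatorname{sign}(\delta)\big(\mathbf 1_\Gamma(\theta_k)-|\Gamma|\big).$$

Partition the grid into blocks of $Q$ points, independently of $p$ and of the frame.

By (6), the map $s\mapsto s+hb_l\psi(A_l+a_l\cdot s)$ is a shear. Thus $u\mapsto s_k$ is a measure-preserving bijection that maps $U$ into a fixed ball.

Consider a block that consists of sites. By (6), adding $\varphi\xi$ to its initial value of $s$ shifts the initial phase by $\varphi$ and leaves the phase recursion in (22) unchanged. Enlarge the ball to a fixed ball $U'$ and average over $\varphi\in[0,1]$. This bounds the integral of $|Z(\Gamma)-Q|\Gamma||$ over $u\in U$ by its integral over initial values $(\theta,s)\in\mathbb T\times U'$. The latter does not depend on the frame, and Lemma 3 bounds its integral over $P$.

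There are two kinds of leftover terms.

- Only $O(Q)$ sites lie outside such blocks. For each of them, $|\{u\in U:\theta_k\in\Gamma\}|\le C\varepsilon$, because $a_k\cdot\xi=1$.
- A set of consecutive sites cuts at most two of these blocks. The sum over part of a block is at most $|Z(\Gamma)-Q|\Gamma||+2Q\varepsilon$ in absolute value.

Summing over the at most $N/Q$ blocks and using $\chi\le\kappa$, we obtain

$$\int_P\sum_{\mathcal F^+(p)}\int_U\|\psi(\theta(u)+\delta)-\psi(\theta(u))\|_*\,du\,dp\le C\varepsilon\big(\sqrt\kappa+N^{-1/6}\big).$$

Apply Markov's inequality with threshold $\eta\varepsilon/4$ to a grid of $O(1/\eta)$ shifts in $[-\varepsilon,\varepsilon]$ that contains the endpoints and has spacing at most $\eta\varepsilon/4$. The function $\delta\mapsto\psi(\theta+\delta)+\delta$ is nondecreasing. Outside the exceptional sets, the norm is therefore at most $\eta\varepsilon/2$ for all $|\delta|\le\varepsilon$.

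These bounds at all scales imply (19) for $|\delta|\le\frac12$, and periodicity gives the rest. The total exceptional measure is at most

$$C\sum_{i\ge0}\Big(\frac{\sqrt{\log N}}{2^iL}\Big)^{1/4}+CN^{-1/6}\log N\le C\Big(\frac{\sqrt{\log N}}L\Big)^{1/4},$$

where we used $L\le\sqrt N$. □

## 6 Implications for the algorithm

### 6.1 Stability near an even vector

Let $C_1$ bound the constants in (13), (16), and (17), including any $O(h)$ errors in evaluating $\Theta$. Call $(W,e)$ a *rounding* of a vector $\theta'$ if $W$ is integer and

$$\|e\|_\infty\le\tfrac12+C_1h,\qquad\|W-\theta'-e\|_\infty\le C_1h.$$

**Lemma 4.** Let $\theta$ be $(\eta,L)$-even, with $\eta\le1$ and $\eta L\ge C_1$. Let $\varepsilon\ge\max(Lh,\|g\|_\infty)$, and let $(W,e)$ be a rounding of $\theta+g$. Then $d=e-\psi(\theta)$ satisfies

$$\|d\|_1\le18\varepsilon,\qquad\|d\|_*\le11\sqrt\eta\,(\varepsilon+\operatorname{Var}g).$$

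*Proof.* We have

$$[\theta+g-3\eta\varepsilon]\le W\le[\theta+g+3\eta\varepsilon],$$

and $d$ differs from $W-[\theta]-g$ by at most $\eta\varepsilon$. Thus $|W-[\theta]|\le[\theta+4\varepsilon]-[\theta-4\varepsilon]$. By (19), the right side has $\|\cdot\|_1$-norm at most $16\varepsilon$. This gives the first bound.

For the second, split a set of consecutive sites into at most $1+\operatorname{Var}g/(\sqrt\eta\,\varepsilon)$ pieces, on each of which $g$ is within $\sqrt\eta\,\varepsilon$ of one of its values $\delta$. On such a piece, $W$ lies between $[\theta+\delta^-]$ and $[\theta+\delta^+]$, where $\delta^\pm=\delta\pm4\sqrt\eta\,\varepsilon$. Moreover, $|\delta^\pm|\le5\varepsilon$ and $|\delta^\pm-g|\le5\sqrt\eta\,\varepsilon$. Applying (19) on each piece gives

$$\|d\|_*\le5\eta\varepsilon\Big(1+\frac{\operatorname{Var}g}{\sqrt\eta\,\varepsilon}\Big)+5\sqrt\eta\,\varepsilon+\eta\varepsilon.\qquad□$$

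The functions $a$ and $b$ have bounded variation. By summation by parts, there is $C_0\ge1$ such that for $v\in\mathbb R^{2n}$ and $G'\in\{G,G^0\}$,

$$\begin{gathered}\|a\cdot v\|_\infty,\ \operatorname{Var}(a\cdot v)\le C_0|v|,\\\|G'd\|_\infty,\ |Ed|\le C_0\|d\|_*,\qquad\operatorname{Var}(G'd)\le C_0\|d\|_1.\end{gathered}$$

Fix $\eta>0$ with $88\sqrt\eta\,C_0^2(36C_0+2)\le1$, and so small that there are at least $6\eta N$ sites. From now on $\eta L\ge C_1$, and "even" means $(\eta,L)$-even. In the situation of Lemma 4, we then have

$$\operatorname{Var}(G'd)\le18C_0\varepsilon,\tag{27}$$

$$\operatorname{Var}g\le(36C_0+1)\varepsilon\quad\Longrightarrow\quad\|G'd\|_\infty,\ |Ed|\le\frac\varepsilon{8C_0}.\tag{28}$$

**Lemma 5.** Let $\theta$ be even, and let $\rho\ge\max(|v|,Lh)$.

(a) Suppose that $(W,e)$ is a rounding of $\theta+g$, where $g=a\cdot v+G'(e-\psi(\theta))$. Then $\|g\|_\infty\le4C_0\rho$ and $|E(e-\psi(\theta))|\le\rho/2$.

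(b) Let $e^{(-1)}=0$ and $g^{(j)}=a\cdot v+G(e^{(j-1)}-\psi(\theta))$, where $(W^{(j)},e^{(j)})$ is a rounding of $\theta+g^{(j)}$ for $j\ge0$. Then $\|g^{(j)}\|_\infty\le4C_0\rho$ for $j\ge\log_2N$.

*Proof.* (a) Put $\varepsilon=\max(\|g\|_\infty,4C_0\rho)$. By (27), the premise of (28) holds. Hence $\|g\|_\infty\le\varepsilon/4+\varepsilon/8<\varepsilon$. So $\varepsilon=4C_0\rho$, and both claims follow.

(b) Put $\varepsilon_j=\max(2^{1-j}C_0,4C_0\rho)$. We show by induction that

$$\|g^{(j)}\|_\infty\le\varepsilon_j,\qquad\operatorname{Var}g^{(j)}\le(36C_0+1)\varepsilon_j.$$

For $j=0$, both quantities are at most $C_0\rho+C_0/2\le\varepsilon_0$. For the step, (27) and (28) give

$$\|g^{(j+1)}\|_\infty\le\frac{\varepsilon_{j+1}}4+\frac{\varepsilon_j}8,\qquad\operatorname{Var}g^{(j+1)}\le\frac{\varepsilon_{j+1}}4+18C_0\varepsilon_j.$$

Since $\varepsilon_j\le2\varepsilon_{j+1}$, the induction closes. Finally, $\varepsilon_j=4C_0\rho$ for $j\ge\log_2N$. □

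### 6.2 Matching the boundary conditions

Proposition 3 concerns random initial values $u$ of the orbit. We now transfer it to random boundary data. Call $(p,r)$ *good* if for every frame in $\mathcal F^+(p)$ there are an even vector $\theta^\flat$ and a vector $v\in\mathbb R^{2n}$ with

$$\Theta_{p,r}(\psi(\theta^\flat))=\theta^\flat+a\cdot v,\qquad|v|\le2Lh.\tag{29}$$

**Lemma 6.** For $L\le\sqrt N$, the pairs in $P\times[-1,1]^{2n}$ that are not good have measure at most $C(\sqrt{\log N}/L)^{1/4}$.

*Proof.* Let $U$ be a ball that contains the $C_0$-neighborhood of all possible values $\bar u$. Fix $p$ and a frame. Let $U_0\subset U$ be the set of $u$ for which $\theta(u)$ is even. Put $\Phi(u)=E\psi(\theta(u))$, so that $|\Phi|\le C_0$. By (7) and (20),

$$\Theta_{p,r}(\psi(\theta(u)))=\theta(u)+a\cdot\big(\bar u-u-\Phi(u)\big).\tag{30}$$

Two orbits satisfy

$$\theta(u')=\theta(u)+a\cdot(u'-u)+G^0\big(\psi(\theta(u'))-\psi(\theta(u))\big).$$

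For $u\in U_0$, Lemma 5(a) therefore gives

$$|\Phi(u')-\Phi(u)|\le\tfrac12\max(|u'-u|,Lh).$$

So $\Phi$ is $\frac12$-Lipschitz on a maximal $Lh$-separated subset $\mathcal N$ of $U_0$.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends with the same constant. Extend $\Phi|_{\mathcal N}$ in this way and project onto the ball of radius $C_0$. Call the result $\bar\Phi$, taking $\bar\Phi=0$ if $\mathcal N$ is empty.

The map $\mathrm{id}+\bar\Phi$ is $\frac32$-Lipschitz, and it is bijective by the contraction principle. Thus $\bar u=u+\bar\Phi(u)$ for some $u\in U$. Unless $\bar u$ lies in a set of measure at most $(3/2)^{2n}|U\setminus U_0|$, we have $u\in U_0$.

In that case, choose $u^\flat\in\mathcal N$ within $Lh$ of $u$. Then $|\bar u-u^\flat-\Phi(u^\flat)|\le\frac32Lh$, and (30) gives (29) for $\theta^\flat=\theta(u^\flat)$.

Finally, $r\mapsto\bar u$ is affine with determinant bounded away from zero. Sum over the frames, integrate over $p$, and apply Proposition 3. □

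### 6.3 Proof of Theorem 1

Put $L=\ell/C_2$ with $C_2=160C_0$. We may assume $L\ge\sqrt{\log N}$, since otherwise (9) allows $\mathcal E=P$. Then $\eta L\ge C_1$ for large $N$.

For $\tilde p\in P$, the vectors $r\in[-1,1]^{2n}$ with $\tilde p-hr\in P$ have measure at least one. Let $\mathcal E$ consist of those $\tilde p$ for which almost none of these pairs $(\tilde p-hr,r)$ is good. Fubini's theorem and Lemma 6 give (9).

Let $\tilde p\notin\mathcal E$, and choose a good pair $(p,r)$ with $\tilde p=p+hr$. Let $y^\circ$ be a minimizer for $\tilde p$. By Proposition 1, the algorithm processes its frame. For this frame, (29) gives

$$\Theta_{p,r}(e)=\theta^\flat+a\cdot v+G(e-\psi(\theta^\flat)).$$

By (13) and (16), Lemma 5(a) applies to $(W^\circ,e^\circ)$ with $\rho=2Lh$. By (17), Lemma 5(b) applies to the iterates of step S2. If $\theta$ denotes the last iterate, we obtain

$$\|W^\circ-e^\circ-\theta^\flat\|_\infty\le9C_0Lh,\qquad\|\theta-\theta^\flat\|_\infty\le9C_0Lh.\tag{31}$$

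(a) By (13) and (31), $|W_k^\circ-\theta_k|\le\frac12+19C_0Lh<1$. So $W_k^\circ\in\{\lfloor\theta_k\rfloor,\lfloor\theta_k\rfloor+1\}$, and $W^\circ_k=[\theta_k]$ unless $\theta_k$ is within $19C_0Lh$ of a tie.

At every site of the latter kind, $\theta_k^\flat$ is within $28C_0Lh$ of a tie. By (19) with $\delta=\pm40C_0Lh$, there are at most $160C_0L=\ell$ such sites. All of them are therefore marked. Hence $y^\circ$ is a candidate, and step S3 returns a global minimizer.

(b) The vector $[\theta]$ differs from $W^\circ$ at no more than $\ell$ sites. By (31), at each of them

$$[\theta_k]=W_k^\circ\mp1,\qquad e^\circ_k=\pm\tfrac12+O(\ell h).$$

By (N), $[\theta]$ encodes the control obtained from $y^\circ$ by exchanging disjoint pairs of adjacent cells at these sites.

Perform the exchanges one at a time. By Lemma 1, each changes the residuals at the remaining sites by $O(h)$. By (11), each therefore costs $O(\ell h^4)$. The total is $O(\ell^2h^4)$. □

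### 6.4 Proof of Theorem 2

Keep the notation above, and fix a small $\rho\in(0,c_0)$. Apply (19) with $\delta=-\rho/2$ and $\delta=-\rho/4$. Since there are at least $6\eta N$ sites, at least $\frac34\eta\rho N$ of them satisfy

$$\tfrac12-\tfrac\rho2<\psi(\theta_k^\flat)\le\tfrac12-\tfrac\rho4.$$

By (13) and (31), $e_k^\circ\ge\frac12-\rho$ at these sites. Select $N_1=\lfloor\eta\rho N/2\rfloor$ of them. By (N), they are nonadjacent switches $1\to0$.

For $\vartheta\in[0,1]^{N_1}$, let $y^\vartheta$ result from applying Lemma 1 at these sites in turn. The map $\vartheta\mapsto y^\vartheta$ is affine. Throughout the process, the residuals at the remaining sites are $\frac12+O(\rho)$, because $N_1h\le\rho$. By (10),

$$J_N(y^\vartheta)-J_N^\circ\le h^3\Big(C\rho N_1-c\sum_k\vartheta_k(1-\vartheta_k)\Big),$$

with $C$ and $c$ independent of $\rho$. For small $\rho$, the right side is negative at the midpoint of any two binary vectors with Hamming distance at least $N_1/4$. No member of the family can contain both of the corresponding integer controls.

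By Hoeffding's inequality, a Hamming ball of radius $N_1/4$ contains at most a fraction $e^{-N_1/8}$ of all binary vectors. Greedy selection thus gives at least $e^{N_1/8}$ vectors with pairwise distance at least $N_1/4$. □

## 7 Application to a nonlinear unstable system

We verify Assumption 1 for a variant of the first example of Bürger et al. (2023), without its uptime constraint. On $[0,T]$ with $T=1.5$, consider

$$\dot x=\phi(x)-\alpha_1,\qquad J=\frac12\int_0^T(x-x_{\rm ref})^2\,dt+\bar q\,x(T).$$

Here $\phi(x)=x^3$ on $[0.5,0.9]$, extended to a smooth convex function with bounded derivative to prevent blow-up. Let $(x_0,x_{\rm ref})$ be near $(0.8,0.7)$, and let $\bar q$ be near a small positive number.

To obtain the form (1), rescale time and add $x_{\rm ref}$ and the running cost as states. The additional boundary data, taken near zero, only shift and rescale the objective and rescale $\bar q$.

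Define $\alpha^*$ as follows. Use $\alpha^*_1=1$ until $x$ reaches $x_{\rm ref}$ at time $\tau_1$, then $\alpha^*_1=x_{\rm ref}^3$ until a time $\tau_2$, and then $\alpha^*_1=1$ again. Let $\lambda$ solve

$$\dot\lambda=-(x^*-x_{\rm ref})-\phi'(x^*)\lambda,\qquad\lambda=0\text{ on }[\tau_1,\tau_2].$$

Then $\lambda>0$ outside $[\tau_1,\tau_2]$, and

$$\lambda(T)=\tfrac12(1-x_{\rm ref}^3)(T-\tau_2)^2+O\big((T-\tau_2)^3\big).$$

For small $\bar q>0$, the condition $\lambda(T)=\bar q$ determines $\tau_2$ smoothly. We have $\sigma=-\lambda$, and on the singular arc $R=1$ and $\nu^*=x_{\rm ref}^3$. This gives items 1, 2, and 4.

For item 3, let $\delta x=x-x^*$. Integration by parts gives

$$J-J(\alpha^*)=\tfrac12\|\delta x\|_{L^2}^2+\int_0^T\lambda\big(\phi(x)-\phi(x^*)-\phi'(x^*)\delta x\big)\,dt+\int_0^T\lambda(1-\alpha_1)\,dt.$$

All three terms are nonnegative. Since $\omega_1=-\delta x+\int_0^t(\phi(x)-\phi(x^*))$, we have $\|\omega\|_{L^2}\le C\|\delta x\|_{L^2}$. Near $T$ we have $\lambda\ge c$ and $|\dot\omega_1|=1-\alpha_1$. Hence

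$$|\omega(T)|^2\le C\|\omega\|^2_{L^2}+C\int_0^T\lambda(1-\alpha_1)\,dt.$$

This proves (5), so Theorems 1 and 2 apply.

## 8 Conclusion and future work

For switched systems that satisfy Assumption 1, and for most boundary data, the global integer optimum on a fine grid can be recovered from the relaxed solution in almost linear time. A logarithmic number of roundings with linear-quadratic corrections settles all but a few decisions, and enumeration settles the rest.

The result is asymptotic, and we report no numerical experiments. The number of frames is independent of $N$ but may be large, and the bound (9) decays slowly. The algorithm uses exact second derivatives rather than the Gauss-Newton approximation, and it does not certify that a given instance lies outside $\mathcal E$. The proof also needs both the initial state and the terminal cost to vary. Whether the initial state alone suffices remains open, as do extensions to continuous inputs, state constraints, and dwell times.
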